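\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exmp}{Example}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assum}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Cp}{\mathcal{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{\LARGE \bf Black-box stability analysis of hybrid automata\\
with linear modes and unknown conic guards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the stability of an unknown discrete-time hybrid automaton whose transitions apply linear maps and are enabled on unknown convex cones, called guards. The data are noise-free transitions with observed nodes, sampled uniformly on the guards. Suppose that each guard covers a fraction at least $p$ of the sphere, that each edge is sampled with probability at least $q$, and that the system stays stable when its guards are widened by a relative margin $\eps$. For fixed $p$, $q$ and $\eps$, we certify with high confidence that all trajectories converge, using a number of samples that is linear in the dimension. Up to logarithmic factors, the dependence on $p$ is $p^{-(1/\eps^2-1)}$. We prove that this exponent is optimal for every $\eps\in(0,1)$, even among methods that choose their experiments adaptively. For graphs without parallel edges and fixed $\eps\le 1/10$, we compute in polynomial time multiple quadratic Lyapunov functions whose rate is, to any tolerance, as good as the best well-conditioned ones for margin $9\eps$. For continuous conewise linear maps with known bounds on the number and norms of the modes, we obtain a sample bound linear in the dimension, at fixed accuracy, with no assumption on the size of the cones.
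\end{abstract}

\section{\textsc{Introduction}}

A system in which software interacts with a physical plant is often available only through a simulator or a log of experiments. Its stability must then be inferred from finitely many observations, although stability is a statement about every initial condition and an infinite horizon.

For switching linear systems, such inferences have been obtained from scenario optimization \cite{ken,berger,rubbens}. Banse, Wang and Jungers \cite{banse} extended them to \emph{constrained switching linear systems} (CSLS), in which an automaton restricts the order of the modes, and named hybrid automata as the goal of this line of work. Later papers handle noise \cite{noisy,vuille}. In all of these results, the switching does not depend on the state.

We consider the model in which it does. Each edge $e$ of a graph carries a matrix $A_e$ and a cone $K_e\subseteq\R^n$, its \emph{guard}. Along a path $e_0,e_1,\dots$, the state obeys
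\begin{equation}\label{dyn}
x_t\in K_{e_t},\qquad x_{t+1}=A_{e_t}x_t .
\end{equation}
The edges, the matrices and the guards are all unknown.

The guards are the main obstacle. In the absence of noise, the matrices can be recovered exactly (see e.g. \cite{vidal,cao}), but a convex cone has infinitely many parameters. Learning it up to a set of small measure does not by itself settle stability, since a single missed ray may carry a diverging trajectory. The obvious remedy is to sample until every point of each guard has an observation within distance $\eps$. This costs a number of samples exponential in $n$. The bounds of \cite{ken,berger,rubbens,banse,noisy,vuille} have such a cost even without guards, because they involve the measure of a narrow spherical cap.

We show that this cost can be avoided. Whether a point is close to a guard can be read from a \emph{wide} cap around it, whose measure stays bounded below as $n$ grows. Assume noise-free uniform samples, observed nodes, and convex guards of spherical measure at least $p$, and let $\kappa=\eps^{-2}-1$. We prove the following.
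\begin{itemize}
\item For fixed margin $\eps$, confidence and edge probabilities, $n\,p^{-\kappa}$ samples suffice, up to factors logarithmic in $1/p$, to certify every automaton that is stable with margin $\eps$ (Theorem~\ref{upper}). Every stable automaton has a positive margin.
\item The exponent $\kappa$ is optimal over this class, even if the graph and the matrices are given and the experiments are chosen adaptively (Theorem~\ref{lower}).
\item If the graph has no parallel edges and $\eps\le1/10$ is fixed, the multiple Lyapunov program of \cite{banse}, with guards added, can be solved up to a margin $9\eps$ in polynomial time (Theorem~\ref{algo}).
\end{itemize}
For a continuous conewise linear map with known bounds on the number and norms of its modes, the condition on the guards can be dropped (Theorem~\ref{cont}).

To our knowledge, these are the first guarantees on all trajectories, under unknown state-dependent switching, whose sample size at fixed margin is polynomial in the dimension. The Lyapunov methods of \cite{johansson,chen,bs} require a model. The generalization bounds of \cite{boffi,dietrich} allow a set of violations of small probability. The approximation of convex sets by random hulls in Hausdorff distance is studied in \cite{brunel,barany}, with rates or constants that depend on the dimension. We credit the standard tools where they are used.

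\textbf{Outline.} Section~\ref{setting} defines the model and the margin. Section~\ref{main} gives the data-driven bounds and their computation. Section~\ref{worst} constructs the example that proves optimality. Two elementary proofs are left to the Appendix.

\section{\textsc{Problem setting}}\label{setting}

Throughout, $n\ge2$, $\|\cdot\|$ is the Euclidean or spectral norm, and $\mu$ is the uniform probability measure on the unit sphere $\Sph\subset\R^n$. For a cone $K$, we write $\mu(K)$ for $\mu(K\cap\Sph)$ and $\mu_K$ for $\mu$ conditioned on $K$. The letter $c$ denotes a sufficiently large absolute constant, which may differ between statements.

\subsection{Hybrid automata and their growth rate}

\begin{defn}
A \emph{hybrid automaton} $S$ is a finite directed graph $\mathbf G(V,E)$, with loops and parallel edges allowed, together with a matrix $A_e\in\R^{n\times n}$ and a nonempty closed cone $K_e\subseteq\R^n$ for each $e\in E$. A \emph{trajectory} is a finite or infinite path of $\mathbf G$ with states satisfying \eqref{dyn}. The automaton is \emph{stable} if $x_t\to0$ along every infinite trajectory.
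\end{defn}

Let $M_T(S)$ be the maximum of $\|x_T\|$ over trajectories of length $T$ with $\|x_0\|\le1$, or $0$ if there are none. This sequence is submultiplicative, so we can define the \emph{growth rate}
\begin{equation}\label{rho}
\rho(S)=\lim_{T\to\infty}M_T(S)^{1/T}=\inf_{T\ge1}M_T(S)^{1/T}.
\end{equation}
If all guards equal $\R^n$, then $S$ is a CSLS and $\rho(S)$ is its constrained joint spectral radius.

\begin{defn}
For a closed cone $K$ and $\eps>0$, let
\[
K^\eps=\{x\in\R^n:\dist(x,K)\le\eps\|x\|\}.
\]
The automaton $S^\eps$ is obtained by replacing each $K_e$ with $K_e^\eps$. We say that $S$ is \emph{stable with margin $\eps$} if $\rho(S^\eps)<1$.
\end{defn}

\begin{exmp}
Take one node and two loops. The first applies $\mathrm{diag}(-2,0,\dots,0)$ when the first coordinate is nonnegative. The second applies the zero matrix when it is nonpositive. For $\eps<1$, every trajectory of $S^\eps$ vanishes after three steps. The CSLS obtained by ignoring the guards has growth rate $2$.
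\end{exmp}

The next proposition is an instance of the known robustness of stability for hybrid systems with closed data \cite{goebel}. We prove it in Appendix~\ref{appA}.

\begin{prop}\label{robust}
$S$ is stable if and only if $\rho(S)<1$. As $\eps\downarrow0$, $M_T(S^\eps)\downarrow M_T(S)$ for each $T$, and $\rho(S^\eps)\downarrow\rho(S)$. In particular, every stable automaton has a positive margin.
\end{prop}

\subsection{Multiple quadratic Lyapunov functions}

Write $\|x\|_P=(x^\top Px)^{1/2}$. Suppose that matrices $P_u\succ0$, $u\in V$, satisfy
\begin{equation}\label{mqlf}
\|A_ex\|_{P_v}\le\gamma\|x\|_{P_u}\quad\text{for all }x\in K_e
\end{equation}
on each edge $e$ from $u$ to $v$. Then $\rho(S)\le\gamma$. For $C\ge1$, let $\gamma^*_C(S)$ be the least $\gamma\ge0$ for which \eqref{mqlf} has a solution with $I\preceq P_u\preceq CI$. This is the program of \cite{banse}, with its conditioning constraint, restricted to the guards.

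With guards, even checking \eqref{mqlf} for a known system is a copositivity problem, which is co-NP-hard in general \cite{murty}. It is usually replaced by a conservative S-procedure \cite{johansson}.

\section{\textsc{Main results}}\label{main}

\subsection{Data-driven formulation}

We receive $N$ independent observations. For each of them, an edge $e$ is drawn with an unknown probability $\pi_e$, and a state $x$ is drawn from $\mu_{K_e}$. If $e$ goes from $u$ to $v$, we observe $(x,u)$ and $(y,v)$, where $y=A_ex$. The edge itself is not observed.

With trivial guards and uniform $\pi$, this is the sampling of \cite{banse}. If the guards leaving each node partition $\R^n$ up to their boundaries, one may draw $(x,u)$ uniformly and run the system for one step. This gives $\pi_e=\mu(K_e)/|V|$.

A \emph{class} is a maximal set of edges with the same initial node, final node and matrix. A class with several edges represents a transition whose guard is a union of cones, so it need not be convex.

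\begin{assum}\label{ass}
Numbers $p,q\in(0,1]$ and $r\ge1$ are known such that, for every edge $e$:
(a) $K_e$ is convex and $\mu(K_e)\ge p$;
(b) $\pi_e\ge q$;
(c) $\pi_e$ is at least $1/r$ times the probability of the class of $e$.
\end{assum}

Condition (c) always holds with $r=1/q$, and it holds with $r=1$ if all classes are singletons. The guards may overlap and need not be polyhedral.

The first step is to sort the data by interpolation. Call $n+1$ observations with the same initial and final nodes \emph{coherent} if one matrix maps each of their states $x_i$ to $y_i$.

\begin{lem}\label{ident}
Almost surely, $n+1$ observations are coherent if and only if they come from one class, and they then determine its matrix.
\end{lem}
\begin{proof}
Condition on the sampled edges. Let the observations be $(x_i,B_ix_i)$ for $0\le i\le n$. The $x_i$ are independent and have densities with respect to $\mu$. Almost surely, $x_1,\dots,x_n$ form a basis, so a unique $B$ satisfies $Bx_i=B_ix_i$ for $i\ge1$. If all $B_i$ are equal, then $B=B_0$. Otherwise $B_i\ne B_0$ for some $i\ge1$. Then $B_ix_i\ne B_0x_i$ almost surely, so $B\ne B_0$. Since $x_0$ is independent of $B$, we have $Bx_0\ne B_0x_0$ almost surely.
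\end{proof}

Thus, once every class has $n+1$ observations, an exhaustive search recovers the classes and their matrices. Without parallel edges no search is needed, since the nodes reveal the edge.

\subsection{Convex cones and wide caps}

For $x\in\Sph$ and $h>0$, define the cap
\[
\Cp(x,h)=\{z\in\Sph:x^\top z\ge h\},
\]
and let $s(h)$ be its measure. For $\tau>0$ and $\eps\in(0,1)$, put
\begin{gather*}
h_\tau=\frac{\tau}{\sqrt{n-1+\tau^2}},\qquad
\psi(\tau)=\frac{\exp(-\tau^2/2)}{\sqrt{2\pi}\,(1+\tau)},\\
\kappa=\eps^{-2}-1 .
\end{gather*}
The following estimates, proved in Appendix~\ref{appB}, are uniform in $n$.

\begin{lem}\label{caps}
We have $s(h_\tau)\ge\psi(\tau)$ and
\[
s\big(h_\tau/\sqrt{1-\eps^2}\big)\le\exp\big(-\tau^2/(2\kappa)\big)\,s(h_\tau).
\]
\end{lem}

\begin{lem}\label{geom}
Let $K$ be a closed convex cone, $x\in\Sph$ and $h,\eps\in(0,1)$.

(a) If $x\in K$ and $\mu(K)>0$, then $\mu_K(\Cp(x,h))\ge s(h)$.

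(b) If $\dist(x,K)\ge\eps$, there is $x'\in\Sph$ such that
\[
K\cap\Cp(x,h)\subseteq\Cp\big(x',h/\sqrt{1-\eps^2}\big).
\]
\end{lem}
\begin{proof}
(a) Write a uniform point of $\Sph$ as $z=x\cos\theta+\xi\sin\theta$, where $\theta\in(0,\pi)$ is independent of the unit vector $\xi\perp x$. Decreasing $\theta$ with $\xi$ fixed produces nonnegative combinations of $x$ and $z$. Hence, for fixed $\xi$, the event $z\in K$ is an initial interval of values of $\theta$. So is the event $z\in\Cp(x,h)$, whose conditional probability is $s(h)$. The two events are nested, so the conditional probability of their intersection is at least the product of theirs. Integrating over $\xi$ gives $\mu(K\cap\Cp(x,h))\ge\mu(K)s(h)$.

(b) Let $y$ be the projection of $x$ on $K$. Then $\|y\|^2\le1-\eps^2$ and $(x-y)^\top z\le0$ for all $z\in K$. Every $z\in K\cap\Cp(x,h)$ therefore satisfies $y^\top z\ge h$. If $y=0$, there is no such $z$. Otherwise take $x'=y/\|y\|$.
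\end{proof}

We pass from measures to samples with the following known result on relative approximations.

\begin{prop}[\cite{lls,hps}]\label{vc}
Let $\nu$ be a probability measure, $\mathcal F$ a family of sets of VC dimension at most $D$, and $\eta,\delta\in(0,1/2)$. Let $\hat\nu$ be the empirical measure of at least
$c\eta^{-1}(D\log(1/\eta)+\log(1/\delta))$
independent samples from $\nu$. With probability at least $1-\delta$,
\[
|\hat\nu(B)-\nu(B)|\le\tfrac14\max\{\nu(B),\eta\}\quad\text{for all }B\in\mathcal F .
\]
\end{prop}

We apply it only to Boolean combinations of at most three half-spaces in $\R^n$ or $\R^{2n}$. These have VC dimension $O(n)$ \cite{blumer}.

\subsection{Probabilistic upper bound on the growth rate}

Fix $\eps\in(0,1)$ and set
\begin{equation}\label{param}
\tau=\sqrt{2\kappa\log(4r/p)},\quad
\Lambda=11r(1+\tau)\Big(\frac{4r}{p}\Big)^{\kappa}.
\end{equation}
For each recovered class $\sigma$, let $\hat\nu_\sigma$ be the empirical measure of its initial states. Let $\hat K_\sigma$ consist of the origin and the rays through the points $x\in\Sph$ such that
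\begin{equation}\label{estimator}
\hat\nu_\sigma(\Cp(x,h_\tau))\ge\frac{s(h_\tau)}{2r}.
\end{equation}
This is a closed semialgebraic cone. The \emph{sampled automaton} $\hat S$ has one edge for each recovered class, with the nodes and matrix of that class and with guard $\hat K_\sigma$.

\begin{thm}\label{upper}
Let Assumption~\ref{ass} hold, let $\eps\in(0,1)$ and $\delta\in(0,1/2)$, and suppose that
\begin{equation}\label{N}
N\ge\frac{c\Lambda}{q}\Big(n\log\Lambda+\log\frac1{q\delta}\Big).
\end{equation}
With probability at least $1-\delta$, all classes and matrices are recovered, every class $\sigma$ satisfies
\begin{equation}\label{sandwich}
\bigcup_{e\in\sigma}K_e\subseteq\hat K_\sigma\subseteq\bigcup_{e\in\sigma}K_e^\eps,
\end{equation}
and consequently
\begin{equation}\label{bound}
\rho(S)\le\rho(\hat S)\le\rho(S^\eps).
\end{equation}
On the same event, if $e$ is alone in its class, the conic hull $H_e$ of its initial states satisfies
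\begin{equation}\label{hull}
H_e\subseteq K_e\subseteq H_e^\eps .
\end{equation}
\end{thm}
\begin{proof}
Put $h=h_\tau$, $h'=h/\sqrt{1-\eps^2}$ and $\eta=s(h)/(4r)$. By Lemma~\ref{caps} and \eqref{param},
\begin{equation}\label{eta}
1/\eta\le\Lambda,\qquad s(h')/p\le\eta .
\end{equation}
The initial states of a class $\sigma$ have a law $\nu_\sigma$ that is a mixture of the $\mu_{K_e}$, $e\in\sigma$, with weights at least $1/r$. Each $\mu_{K_e}$ has density at most $1/p$. Lemma~\ref{geom} and \eqref{eta} therefore give, for $x\in\Sph$,
\begin{align}
\nu_\sigma(\Cp(x,h))&\ge4\eta&&\text{if }x\in\textstyle\bigcup_{e\in\sigma}K_e,\label{in}\\
\nu_\sigma(\Cp(x,h))&\le\eta&&\text{if }x\notin\textstyle\bigcup_{e\in\sigma}K_e^\eps,\label{out}\\
\nu_\sigma(\Cp(x,h'))&\le\eta&&\text{for all }x.\label{small}
\end{align}

There are at most $1/q$ edges. By the Chernoff bound, each is sampled at least $Nq/2\ge n+1$ times, except with total probability at most $q^{-1}\exp(-Nq/8)\le\delta/2$. Lemma~\ref{ident} then recovers the classes and matrices.

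Conditionally on the classes of all observations, the states of class $\sigma$ are independent with law $\nu_\sigma$. Apply Proposition~\ref{vc} to the family of all caps, with failure probability $q\delta/2$, in each class having at least $Nq/2$ observations. This is allowed by \eqref{N} and \eqref{eta}. With total probability at least $1-\delta$, the caps in \eqref{in} have empirical measure at least $3\eta$, and those in \eqref{out} and \eqref{small} have empirical measure at most $5\eta/4$.

The threshold in \eqref{estimator} is $2\eta$, so \eqref{sandwich} follows. Hence every sequence of nodes and states produced by $S$ is produced by $\hat S$, and every one produced by $\hat S$ is produced by $S^\eps$. This proves \eqref{bound}.

Finally, $H_e\subseteq K_e$ by convexity. Suppose that $x\in K_e\cap\Sph$ has $\dist(x,H_e)>\eps$. By Lemma~\ref{geom}(b) applied to $H_e$, all samples of $e$ in $\Cp(x,h)$ lie in one cap $\Cp(x',h')$. This gives $3\eta\le5\eta/4$, a contradiction.
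\end{proof}

Consider the test that declares stability when $\rho(\hat S)<1$. It accepts an unstable system with probability at most $\delta$. It accepts a system that is stable with margin $\eps$ with probability at least $1-\delta$.

Acceptance has a finite witness, namely a semialgebraic inequality $M_T(\hat S)<1$. It also provides multiple Lyapunov functions. For $\rho(\hat S)<\gamma<1$, let $W_u(x)$ be the supremum of $\gamma^{-t}\|x_t\|$ over $t\ge0$ and the trajectories of $\hat S$ from $(x,u)$. Under \eqref{sandwich}, $W_v(A_ex)\le\gamma W_u(x)$ on $K_e$ for every edge $e$ of $S$ from $u$ to $v$.

\begin{rem}
For $p=\eps=1/2$ and $r=1$, the caps in \eqref{estimator} have measure above $10^{-4}$ in every dimension. The cap of points within distance $1/2$ of a given ray has measure at most $2^{-n}$. For large $n$, most points of a guard are thus classified with no observation near them.
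\end{rem}

\subsection{Computation of the certificates}

In this subsection the graph has no parallel edges, and we work with the hulls $H_e$. Put $L=\max\{1,\max_e\|A_e\|\}$, which is known once the matrices are recovered.

We count as one \emph{step} an arithmetic operation, a symmetric eigendecomposition, or the approximate solution of a second-order cone program. The programs below have size polynomial in $n$, $N$ and $T$, and an additive accuracy of order $\min\{\eps,\zeta\}$ suffices. Polynomial time refers to this model.

\begin{thm}\label{algo}
Let Assumption~\ref{ass} hold, let $\mathbf G$ have no parallel edges, and let $\eps\le1/10$. Put $\chi=\eps^{-2}\log(1/\eps)$. On the event of Theorem~\ref{upper}, the following can be done deterministically from the data.

(a) Given $C\ge1$ and $\zeta\in(0,1)$, one can compute $\gamma$ and matrices $P_u\succ0$ that satisfy \eqref{mqlf} for the true system, with
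\[
\gamma^2\le\gamma_C^*(S^{9\eps})^2+\zeta .
\]
This takes $(2/p)^{c\chi}\,\mathrm{poly}(n,|V|,N,\log(2CL/\zeta))$ steps.

(b) Given $T\ge1$, there is a test that accepts only if $M_T(S)<1$, and that accepts whenever $M_T(S^{18L^T\eps})\le1/2$. It takes $|E|^T(2/p)^{cT^2\chi}\,\mathrm{poly}(n,N,T)$ steps.
\end{thm}

By Proposition~\ref{robust}, every stable automaton meets the acceptance condition in (b) for some $T$ and $\eps$. Part (b) therefore also covers systems that have no quadratic certificate.

The proof needs two lemmas. The first, in the spirit of Gordon's escape theorem \cite{gordon}, says that a cone of large measure comes close to every subspace of moderate dimension. Set
\[
d=2+\lfloor8T^2\eps^{-2}\log(1/p)\rfloor .
\]

\begin{lem}\label{escape}
For $0\le t<T$, let $K_t$ be a closed convex cone with $\mu(K_t)\ge p$, and let $B_t\in\R^{n\times n}$ have norm at most $1$. Every subspace $U$ of dimension $d$ contains a unit vector $z$ such that $\dist(\pm B_tz,K_t)\le\eps$ for all $t$ and both signs.
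\end{lem}
\begin{proof}
The function $f=\dist(\cdot,K_t)$ is convex, positively homogeneous and $1$-Lipschitz. For a standard Gaussian vector $g$, Gaussian concentration \cite{blm} gives
\[
p\le\mathbb P[f(g)=0]\le\exp\big(-(\Ex f(g))^2/2\big).
\]
Let $g_U$ be a standard Gaussian vector in $U$. The covariance of $B_tg_U$ is at most $I$, so adding a suitable independent centered Gaussian vector gives it the law of $g$. By Jensen's inequality,
\[
\Ex f(B_tg_U)\le\Ex f(g)\le\sqrt{2\log(1/p)}.
\]
The direction $z=g_U/\|g_U\|$ is independent of $\|g_U\|$. Also $\Ex\|g_U\|\ge\sqrt{d-1}$, since $\|g_U\|$ has variance at most $1$. Hence
\[
\Ex\sum_{t,\pm}\dist(\pm B_tz,K_t)\le2T\sqrt{\frac{2\log(1/p)}{d-1}}\le\eps,
\]
and some $z$ makes the sum at most $\eps$.
\end{proof}

For a path $e_0,\dots,e_{T-1}$, let $\Phi_t=A_{e_{t-1}}\cdots A_{e_0}$, with $\Phi_0=I$, and define
\[
\varphi(x)=\max_{0\le t<T}L^{-t}\dist(\Phi_tx,H_{e_t}).
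\]
This function is convex, positively homogeneous and $1$-Lipschitz. Its epigraph has a second-order cone representation in terms of the data. By \eqref{hull}, it has two further properties.

(P1) If $x$ starts a trajectory of $S$ along the path, then $\varphi(x)\le\eps\|x\|$.

(P2) Every subspace of dimension $d$ contains a unit vector $z$ with $\varphi(\pm z)\le2\eps$.

For (P2), note that projecting $y$ on $K_e$ and using \eqref{hull} gives $\dist(y,H_e)\le\dist(y,K_e)+\eps\|y\|$. Then apply Lemma~\ref{escape} with $B_t=L^{-t}\Phi_t$.

The second lemma is an approximate copositivity test. Placing a grid on the nonconcave directions of a quadratic program is a known idea \cite{vavasis}. Here (P2) ensures that $d$ directions suffice, whatever the signature of the form.

\begin{lem}\label{oracle}
Let $\eps\le1/10$ and assume (P2). Given a symmetric matrix $Q$ and $\zeta>0$, one can in $(17/\eps)^d\,\mathrm{poly}(n,N,T)$ steps either

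(i) return $x$ with $x^\top Qx>0$ and $\varphi(x)\le9\eps\|x\|$, or

(ii) conclude correctly that $x^\top Qx\le\zeta\|x\|^2$ whenever $\varphi(x)\le\eps\|x\|$.
\end{lem}
\begin{proof}
Let $d'=\min\{d,n\}$ and $R=1-\eps$. Let $U$ be spanned by orthonormal eigenvectors for the $d'$ largest eigenvalues of $Q$. Let $\Gamma$ be the set of points of $U$ of norm at most $1+\eps$ whose coordinates in this basis are multiples of $\eps/(2\sqrt{d'})$. Comparing volumes with the ball of radius $2$ gives $|\Gamma|\le(17/\eps)^{d'}$.

Call a unit vector $x$ a \emph{violation} if $\varphi(x)\le\eps$ and $x^\top Qx>\zeta$. Given a violation, round its coordinates in $U$ away from zero for positive eigenvalues and towards zero for the others. This moves it by at most $\eps/2$ and does not decrease the quadratic form. We obtain $x'\in\Gamma+U^\perp$ with
\begin{equation}\label{rounded}
x'^\top Qx'>\zeta,\quad\varphi(x')\le\tfrac32\eps,\quad R\le\|x'\|\le2 .
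\end{equation}

If $n\le d$, search $\Gamma$ for $y$ with $y^\top Qy>0$, $\varphi(y)\le2\eps$ and $\|y\|\ge R$. Such a point satisfies (i). If the search fails, \eqref{rounded} shows that there is no violation, so (ii) holds.

Now let $n>d$. By (P2) and rounding, $\Gamma$ contains a point $z$ with $\|z\|\ge R$ and $\varphi(\pm z)\le5\eps/2$. By enumeration we find $z\in\Gamma$ with $\|z\|\ge R$ and $\varphi(\pm z)\le3\eps$. Let $\lambda$ be the $d$-th largest eigenvalue of $Q$. If $\lambda>0$, return $z$. Otherwise, put $Q'=Q-\lambda I$ and
\[
F(y)=\min\{y^\top Qy,\ y^\top Q'y+\lambda R^2,\ 2\eps-\varphi(y)\}.
\]
Both $Q$ and $Q'$ are negative semidefinite on $U^\perp$, so $F$ is concave on each set $a+U^\perp$. For each $a\in\Gamma$, maximize $F$ over $y\in a+U^\perp$ with $\|y\|\le2$, to accuracy $\min\{\eps,\zeta\}/4$.

Since $\lambda\le0$, a point satisfying \eqref{rounded} has
\[
x'^\top Q'x'+\lambda R^2=x'^\top Qx'+\lambda(R^2-\|x'\|^2)>\zeta,
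\]
so $F(x')\ge\min\{\zeta,\eps/2\}$. Hence (ii) holds unless we find $y$ with $F(y)>0$.

If such a $y$ has $\|y\|\ge R$, return it. Otherwise choose the sign of $z$ so that $y^\top Q'z\ge0$, and choose $\theta>0$ so that $x=y+\theta z$ has norm $R$. Then $\theta\le2$. Since $Q'$ is positive semidefinite on $U$,
\[
x^\top Qx=x^\top Q'x+\lambda R^2\ge y^\top Q'y+\lambda R^2>0 .
\]
Moreover $\varphi(x)\le2\eps+6\eps\le9\eps R$, so we return $x$.
\end{proof}

\emph{Proof of Theorem~\ref{algo}:}
(a) Take $T=1$ and a trial value $g\in[0,L^2+1]$. Let $\mathcal P_g$ be the convex set of families $(P_u)$ such that $\frac12I\preceq P_u\preceq(C+1)I$ and, for each edge $e$ from $u$ to $v$, the form
\[
Q_e=A_e^\top P_vA_e-gP_u
\]
is nonpositive on $K_e^{9\eps}$. We run the ellipsoid method \cite{gls}. At each iterate, we check the eigenvalue constraints and then apply Lemma~\ref{oracle} to each $Q_e$ with tolerance $\zeta/8$.

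A returned vector lies in $H_e^{9\eps}\subseteq K_e^{9\eps}$. It therefore gives a linear inequality separating the iterate from $\mathcal P_g$. If no vector is returned, (P1) gives
\[
x^\top Q_ex\le\tfrac\zeta8\|x\|^2\le\tfrac\zeta4\|x\|_{P_u}^2\quad\text{on }K_e .
\]
Then \eqref{mqlf} holds with $\gamma^2=g+\zeta/4$, and we accept $g$.

Write $\gamma^*=\gamma_C^*(S^{9\eps})$, and note that $\gamma^*\le L$. If $g\ge(\gamma^*)^2+\zeta/4$, an optimal family satisfies $x^\top Q_ex\le-\zeta\|x\|^2/4$ on $K_e^{9\eps}$. So $\mathcal P_g$ contains the Frobenius ball of radius $\zeta/(8L^2+4)$ around this family. The volume bound of the ellipsoid method then forces acceptance within $\mathrm{poly}(n,|V|,\log(2CL/\zeta))$ iterations. We reject $g$ if this budget is exceeded. Bisection to width $\zeta/2$ yields an accepted $g\le(\gamma^*)^2+3\zeta/4$, as required.

(b) For each path of length $T$, apply Lemma~\ref{oracle} to $Q=\Phi_T^\top\Phi_T-I/4$ with $\zeta=1/2$. Accept if no vector is returned. In that case (P1) gives $M_T(S)^2\le3/4$.

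If $x$ is returned, put $x_t=\Phi_tx$. Then $\|x_T\|>\|x\|/2$, so $\|x_t\|\ge L^{t-T}\|x\|/2$ and
\[
\dist(x_t,K_{e_t})\le9\eps L^t\|x\|\le18L^T\eps\|x_t\|
\]
for $t<T$. Thus $M_T(S^{18L^T\eps})>1/2$.

Both step counts follow from $(17/\eps)^d\le(2/p)^{cT^2\chi}$. \hfill$\blacksquare$

\subsection{Continuous systems with arbitrary partitions}

Wide caps also apply when the cones are small, provided that the dynamics is continuous. Let $f:\R^n\to\R^n$ be continuous. Suppose that finitely many polyhedral cones cover $\R^n$, and that on each of them $f$ agrees with one of the matrices $A_1,\dots,A_m$. We observe $y_i=f(x_i)$, with the $x_i$ independent and uniform on $\Sph$. Tail events of such maps were used in \cite{ckm} to learn neural networks in mean square. Stability requires a uniform error bound.

Let $\mathbb B$ be the closed unit ball. Define growth rates of homogeneous inclusions as in \eqref{rho}, with suprema in place of maxima. Let $\rho_\eps(f)$ be the growth rate of $x_{t+1}\in f(x_t)+\eps\|x_t\|\mathbb B$. The compactness argument of Appendix~\ref{appA} gives $\rho_\eps(f)\downarrow\rho_0(f)$ as $\eps\downarrow0$.

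\begin{thm}\label{cont}
Suppose that $m$ and a positive bound $L\ge\max_j\|A_j\|$ are known. For $\eps>0$ and $\delta\in(0,1/2)$, put
\[
\tau=\frac L\eps\sqrt{2\log(8m)},\quad\Lambda'=11(1+\tau)(8m)^{L^2/\eps^2}.
\]
From $N\ge c\Lambda'(n\log\Lambda'+\log(1/\delta))$ observations, one can define a homogeneous set-valued map $\hat F$ such that, with probability at least $1-\delta$,
\[
f(x)\in\hat F(x)\subseteq f(x)+2\eps\|x\|\mathbb B\quad\text{for all }x\in\R^n .
\]
On this event, $\rho_0(f)\le\rho(\hat F)\le\rho_{2\eps}(f)$.
\end{thm}
\begin{proof}
Put $h=h_\tau$ and $s=s(h)$. For $x,w\in\Sph$, let $\hat m(x,w)$ be a median of the numbers $w^\top y_i/(x^\top x_i)$ with $x_i\in\Cp(x,h)$, or $0$ if there are none. Define
\[
\hat F(x)=\{y:|w^\top y-\hat m(x,w)|\le\eps\text{ for all }w\in\Sph\},
\]
and extend it by homogeneity. It suffices to prove that $|\hat m(x,w)-w^\top f(x)|\le\eps$ for all $x,w\in\Sph$.

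Write a uniform point of $\Cp(x,h)$ as $z=ax+b\xi$, where $b\ge0$ and $\xi$ is uniform on the unit sphere of $x^\perp$. Then $b/a\le\sqrt{n-1}/\tau$. Since $f$ is continuous and piecewise affine on the segment from $ax$ to $z$,
\[
\Big|\frac{w^\top f(z)}{a}-w^\top f(x)\Big|\le\frac{\sqrt{n-1}}{\tau}\max_j|w^\top A_j\xi| .
\]
Each variable $\sqrt{n-1}\,w^\top A_j\xi$ is centered and sub-Gaussian with variance proxy $L^2$. The right side therefore exceeds $\eps$ with probability at most $2m\exp(-\tau^2\eps^2/(2L^2))=1/4$. Under the law of an observation $(z,y)$, the set
\[
\{x^\top z\ge h,\ |w^\top y-(w^\top f(x))\,x^\top z|>\eps\,x^\top z\}
\]
thus has probability at most $s/4$.

Apply Proposition~\ref{vc} to all these sets and all caps, with $\eta=s/4\ge1/\Lambda'$. Each cap $\Cp(x,h)$ has empirical measure at least $3s/4$, and each exceptional set has empirical measure at most $5s/16$. More than half of the numbers defining $\hat m(x,w)$ are therefore within $\eps$ of $w^\top f(x)$, and so is their median.
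\end{proof}

\section{\textsc{A worst-case example}}\label{worst}

We now show that the exponent $\kappa$ in Theorem~\ref{upper} cannot be lowered. We allow a test two kinds of \emph{experiment}. It may draw a random observation, or it may choose $(x,u)$ and learn all edges enabled there. Its choices may be randomized and may depend on earlier answers.

\begin{thm}\label{lower}
Let $\eps\in(0,1)$ and $0<\kappa'<\eps^{-2}-1$. There are $p_0,c'>0$ with the following property. For all $p\in(0,p_0]$ and $n\ge c'\log(1/p)$, there are an automaton $S$ and a finite family $(S_b)$ such that:

(a) they satisfy Assumption~\ref{ass} with this $p$, uniform $\pi$, $q=1/|E|$ and $r=1$, where $|E|\le c'\log(1/p)$;

(b) they have the same graph and the same matrices, of norm at most $2$, and they differ in one guard only;

(c) $\rho(S^\eps)=0$, whereas $\rho(S_b)=2$ for every $b$;

(d) every test that makes at most $N$ experiments, accepts $S$ with probability at least $2/3$, and accepts each $S_b$ with probability at most $1/3$ has $N\ge p^{-\kappa'}$.
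\end{thm}
\begin{proof}
Choose $\theta\in(0,\pi/2)$ and $\kappa''$ with $\sin\theta>\eps$ and $\kappa'<\kappa''<\cot^2\theta$. Then choose $\alpha\in(0,1)$ with
\[
(1-\alpha)\sin\theta>\eps\sqrt{1+\alpha^2\tan^2\theta}.
\]
Put $\ell=\lfloor\kappa''\log_2(1/p)\rfloor$. Take $c'$ large enough that $n-1\ge2\ell/\alpha^2$ and $4\ell+5\le c'\log(1/p)$.

\emph{Nearly orthogonal directions.} We use a random linear code. Draw $a_1,\dots,a_{n-1}$ independently and uniformly from $\{0,1\}^\ell$. For $b\in\{0,1\}^\ell$, set
\[
z_b=\frac{\big(0,(-1)^{a_1^\top b},\dots,(-1)^{a_{n-1}^\top b}\big)}{\sqrt{n-1}} .
\]
The product $z_b^\top z_{b'}$ depends only on $b+b'$ modulo $2$. By Hoeffding's inequality, for $b\ne b'$ it exceeds $\alpha$ with probability at most $\exp(-\ell)$. Since $2^\ell\exp(-\ell)<1$, we can fix the $a_j$ so that $z_b^\top z_{b'}\le\alpha$ whenever $b\ne b'$.

Let $o=(1,0,\dots,0)$. For each $i\le\ell$, there is a diagonal sign matrix $D_i\ne I$ that fixes $o$ and acts on the $z_b$ by flipping bit $i$. Define
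\[
\nu_b=o\cos\theta-z_b\sin\theta,\qquad w_b=z_b+o\,\alpha\tan\theta .
\]
Each $\nu_b$ is a unit vector, and $\nu_{b'}^\top w_b=(\alpha-z_{b'}^\top z_b)\sin\theta$. Hence
\begin{equation}\label{signs}
\nu_b^\top w_b<-\eps\|w_b\|,\qquad\nu_{b'}^\top w_b\ge0\quad(b'\ne b).
\end{equation}

\emph{The guards.} For $k\le\ell$, embed $\{0,1\}^k$ in $\{0,1\}^\ell$ by appending zeros. Let
\[
J_k=\{x:\nu_b^\top x\ge0\text{ for all }b\in\{0,1\}^k\}
\]
and $m_k=\mu(J_k)$. Put $\lambda=\sqrt{2\ell\log2}$. A standard Gaussian vector $g$ lies in $J_\ell$ if $\max_bz_b^\top g\le\lambda$ and $o^\top g\ge\lambda\tan\theta$. These events are independent. The first has probability at least $1/2$, by a union bound and the tail bound $\frac12\exp(-\lambda^2/2)$. Therefore
\[
m_\ell\ge\tfrac12\psi(\lambda\tan\theta)=p^{\kappa''\tan^2\theta+o(1)}\ge p
\]
for small $p$.

Let $j=\lceil\sqrt\ell\rceil$. The product of the ratios $m_{k-1}/m_k$ over $\ell-j<k\le\ell$ is at most $1/p$. Fix $k$ in this range with $m_{k-1}/m_k\le p^{-1/j}$. Then, as $p\to0$,
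\begin{equation}\label{ratio}
2^km_k/m_{k-1}\ge2^{\ell-j}p^{1/j}=p^{-\kappa''+o(1)} .
\end{equation}

Let $K=J_k$. For $b\in\{0,1\}^k$, let $K_b$ be obtained from $K$ by removing the inequality indexed by $b$. All these cones have measure at least $p$. By \eqref{signs}, $w_b\in K_b$ and $w_b\notin K^\eps$.

A point of $K_b\setminus K$ violates exactly one inequality, so these sets are pairwise disjoint. Such a point satisfies all the inequalities whose $k$-th bit is $0$, or all those whose $k$-th bit is $1$. It therefore lies in $J_{k-1}\cup D_kJ_{k-1}$, and
\begin{equation}\label{sum}
\sum_b\mu(K_b\setminus K)\le2m_{k-1}.
\end{equation}

\emph{The automata.} Arrange $2k+3$ nodes in a directed cycle, with the following stages in order:
\begin{enumerate}
\item an edge with guard $\R^n$ that applies twice the orthogonal projector onto $\R w_0$;
\item an edge with matrix $2I$ and guard $\{x:w_0^\top x\ge0\}$;
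\item for $i=1,\dots,k$ in turn, two parallel edges with guard $\R^n$ and matrices $2I$ and $2D_i$;
\item an edge with matrix $2I$, whose guard is $K$ in $S$ and $K_b$ in $S_b$;
\item a copy of stage 3.
\end{enumerate}
So that no trajectory is blocked, add an edge with guard $\R^n$ and matrix $0$ parallel to each of stages 2 and 4. There are $4k+5$ edges, and (a) and (b) hold for small $p$.

Consider a trajectory of $S^\eps$ that passes stages 1 to 3 with a nonzero state. After stage 1 the state is a multiple of $w_0$. Since $\eps<1$, stage 2 forces this multiple to be positive. After stage 3 the state is a positive multiple of some $w_b$, which is not in $K^\eps$. The trajectory must then take the zero edge. Thus $\rho(S^\eps)=0$.

In $S_b$, start at $w_0$ and, in stages 3 and 5, use $2D_i$ exactly when $b_i=1$. The state passes stage 4, returns to the ray of $w_0$, and doubles in norm at each step. This proves (c).

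\emph{The number of experiments.} Run the test on $S$ and on $S_b$ with the same internal randomness. Couple their random observations so that each pair differs with probability at most the total variation distance between $\mu_K$ and $\mu_{K_b}$. This distance is at most $\mu(K_b\setminus K)/m_k$.

The two runs agree unless one of the first $N$ pairs differs or the run on $S$ chooses a point of $K_b\setminus K$. Each chosen point lies in at most one of these sets. For every $b$, the runs must disagree with probability at least $1/3$. Summing over $b$ and using \eqref{sum}, we obtain
\[
\frac{2^k}{3}\le N\Big(\frac{2m_{k-1}}{m_k}+1\Big)\le3N\,\frac{m_{k-1}}{m_k}.
\]
With \eqref{ratio}, this gives $N\ge p^{-\kappa'}$ for small $p$.
\end{proof}

\begin{rem}
For $n=\lceil c'\log(1/p)\rceil$, Theorem~\ref{upper} solves this testing problem with $p^{-\kappa}\,\mathrm{polylog}(1/p)$ random observations. Since $\kappa'<\kappa$ is arbitrary, the optimal exponent is exactly $\eps^{-2}-1$. Taking instead $p=\exp(-n/c')$ shows that, if the guards may be arbitrarily small, exponentially many experiments in $n$ are needed at any fixed margin.
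\end{rem}

\section{\textsc{Conclusion}}

We have extended the black-box analysis of \cite{banse} to hybrid automata with linear modes and unknown convex conic guards. With noise-free uniform samples, observed nodes and a fixed margin, the number of samples is linear in the dimension and polynomial in the inverse measure of the smallest guard. We determined the optimal exponent of this measure. Without parallel edges, the certificates of Theorem~\ref{algo} can also be computed in polynomial time for a fixed margin and horizon.

The bounds grow very quickly as the margin shrinks. Theorem~\ref{lower} shows that this is unavoidable in the worst case, but its automata are nondeterministic, and smaller classes may allow better exponents. We have not treated noise or hidden nodes. We also have no polynomial-time algorithm for graphs with parallel edges or for the setting of Theorem~\ref{cont}.

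\appendix
\subsection{Proof of Proposition~\ref{robust}}\label{appA}
\begin{proof}
If $\rho(S)<1$, then $S$ is stable by \eqref{rho}. Conversely, suppose that for every $T$ some trajectory of length $T$ has $\|x_0\|=1$ and $\|x_t\|\ge1/2$ for all $t\le T$. Since $E$ is finite and the guards are closed, a diagonal extraction gives an infinite trajectory with the same property. So if $S$ is stable, there is a $T$ such that every trajectory of length $T$ halves its norm at some time. Cutting long trajectories at these times gives $\rho(S)\le2^{-1/T}$.

Now fix $T$ and take maximizing trajectories for $M_T(S^\eps)$ as $\eps\downarrow0$. A subsequence follows one path and converges to a trajectory of $S$. Hence $M_T(S^\eps)\downarrow M_T(S)$. Exchanging the infima over $T$ and $\eps$ in \eqref{rho} gives $\rho(S^\eps)\downarrow\rho(S)$.
\end{proof}

\subsection{Proof of Lemma~\ref{caps}}\label{appB}
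\begin{proof}
Let $g=(g_1,g')$ be a standard Gaussian vector in $\R\times\R^{n-1}$. The condition $g_1/\|g\|\ge h_\tau$ is equivalent to $g_1\ge\tau\|g'\|/\sqrt{n-1}$. The Gaussian tail function is convex and decreasing on $[0,\infty)$, and $\Ex\|g'\|\le\sqrt{n-1}$. Jensen's inequality and the standard lower bound on the Mills ratio give $s(h_\tau)\ge\mathbb P[g_1\ge\tau]\ge\psi(\tau)$.

For $h\in[0,1)$, $s(h)$ is proportional to $\int_h^1(1-u^2)^{(n-3)/2}\,du$. The substitution $1-u^2=(1-h^2)w^2$ turns this integral into
\[
(1-h^2)^{\frac{n-1}2}\int_0^1\frac{w^{n-2}\,dw}{\sqrt{1-(1-h^2)w^2}} ,
\]
and the last integral decreases with $h$. Put $h=h_\tau$ and $h'=h/\sqrt{1-\eps^2}$. If $h'\ge1$, then $s(h')=0$. Otherwise,
\[
\frac{s(h')}{s(h)}\le\Big(\frac{1-h'^2}{1-h^2}\Big)^{\frac{n-1}2}
=\Big(1-\frac{\tau^2}{\kappa(n-1)}\Big)^{\frac{n-1}2},
\]
which is at most $\exp(-\tau^2/(2\kappa))$.
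\end{proof}

\end{document}
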